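# Quantifying stacked architectures: how a stack can outperform the sum of its layers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stacked architecture equips a grid of $n$ qubits with layers of checks that become sparser as their range doubles. Baspin & Krishna, and Dai & Li, bounded the dimension $k$ and distance $d$ of quantum LDPC codes in a stack, leaving open whether it improves on local codes at all. Here we ask whether the layers can cooperate, so that one code using all of them stores more than they would separately. We determine the optimal parameters, up to constant factors and in every dimension $D\ge2$, for all stacks whose layers are evenly spread and whose wire budget per layer does not grow with height. The standard 2D stack allows a constant number of checks of range $O(2^l)$ per square of side $2^l$. For large enough constants, its best distance is $\Theta(\sqrt n)$ and its optimal tradeoff is $kd^2=\Theta(n\log d)$. With $O(2^{\beta l})$ checks per square and $0<\beta<1$, the optimum is $kd^{2-\beta}=\Theta(n)$. For $\beta<2/3$, the same layers used separately reach only $kd^2=O(n)$. In three or more dimensions, the standard stack does no better than local codes.

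## I. Introduction

The connectivity of a device limits the quantum codes it can support. Bravyi & Terhal, and Bravyi, Poulin & Terhal (BPT), proved that a stabilizer code with local checks in the plane obeys $d=O(\sqrt n)$ and $kd^2=O(n)$ [1, 2]. Good quantum low-density parity-check (LDPC) codes reach $k,d\propto n$ [3, 4], at the price of many long interactions. Baspin & Krishna gave lower bounds on the number and length of these interactions [5], and Dai & Li found the optimal form of such bounds [6].

The *stacked architecture* [5, 7] lies between these extremes. Its bottom layer consists of local checks. In the standard 2D version, layer $l$ provides about one check of range $2^l$ for each square of side $2^l$. The best published bounds we know for this model are $d=O(n^{2/3})$ and $kd^2\max(k,d)^2=O(n^3)$ [6]. Dai & Li report knowing no construction in it that improves on the surface code.

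There is a simple reason why such a construction is hard to find. Each layer, viewed at its own scale, is a local architecture and obeys the BPT bound. If every layer carries its own code, the dimensions form a geometric series and the total is still $O(n/d^2)$. This leads to a question that does not seem to have been asked. **Question 1:** can a code that uses all the layers at once store more than the layers would store separately?

A designer may also make the upper layers denser or sparser. **Question 2:** given the density of each layer, what are the best achievable $k$ and $d$? For the standard stack, the tightness of the known bounds was left open in [5, 6].

Theorem 4 answers both questions for stacks whose layers are evenly spread and in which no layer has a larger wire budget than the one beneath it. The answer is given by two counts in a box. The best distance is the number of checks that can cross a hyperplane. The best dimension at that distance is the number that can cross a plane of codimension two.

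In the standard 2D stack the second count is the number of layers. The stack therefore holds $\Theta(\log n)$ logical qubits at distance $\Theta(\sqrt n)$, where its separate layers hold $O(1)$. For denser stacks the gain from cooperation can be polynomial. These consequences are derived in Section IV.

Our codes come from subdividing a good LDPC code, an idea of Portnoy [8] and of Lin, Wills & Hsieh [9]. We use the square complex of Li, Lin & Hsieh [10]. Those works and the layer codes [11–13] address strictly local architectures, and Lu & Ding [14] treat connectivity graphs of polynomial growth. The graph of a stack can grow exponentially, and the main new ingredient here is a subdivision whose resolution changes from layer to layer.

## II. Background and intuition

Fix a stabilizer code and a list of generators, which we also call checks. Two qubits are *adjacent* if some check acts on both. For a set $U$ of qubits, $\partial U$ denotes the qubits outside $U$ that are adjacent to it. We call $U$ *correctable* if it supports no nontrivial logical operator. We use two known results.

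**Lemma 1** ([1, 2]; see also [15]).

1. Sets of fewer than $d$ qubits, and subsets of correctable sets, are correctable.
2. A union of disjoint, mutually nonadjacent correctable sets is correctable.
3. If $U$ and $T\supseteq\partial U$ are correctable, so is $U\cup T$.
4. If the qubits are partitioned as $A\sqcup B\sqcup C$ with $A$ and $B$ correctable, then $k\le|C|$.

**Lemma 2** (Good codes [3, 4]). There is a constant $\Delta$ such that, for every $m\ge1$, some CSS code of length $O(m)$ has dimension and distance at least $m$, and check weights and qubit degrees at most $\Delta$.

We now specify the architecture. Let $D\ge2$ and $L=2^J$, and place $n=L^D$ qubits on $\{0,\dots,L-1\}^D$. Distances in $\mathbb R^D$ use the maximum norm, and all cubes are axis-parallel.

**Definition 3.** A *profile* is a sequence of nonnegative integers $w=(w_0,\dots,w_J)$ with $w_0=1$. It is *tapered* if $w_{l+1}\le2^{D-1}w_l$ for all $l$. A code *fits the stack $w$ with constant $\kappa\ge1$* if its checks can be divided into layers $0,\dots,J$ so that:

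1. check weights and qubit degrees are at most $\kappa$;
2. the support of each check in layer $l$ has diameter at most $\kappa2^l$;
3. every cube of side $2^l$ meets the supports of at most $\kappa w_l$ checks in layer $l$.

The wire budget of layer $l$ is proportional to $nw_l2^{-(D-1)l}$, so tapering says that this budget does not increase with $l$. The *standard stack* has $w_l=1$ for all $l$. For $D=2$ it is the model of [5], with constant factors allowed. We make the even spreading pictured there part of the definition, whereas the bounds in [5, 6] use only the total number of checks in each layer.

The two counts mentioned in the introduction, for a cube of side $2^j$, are

$$a_j=\sum_{l\le j}w_l\,2^{(D-1)(j-l)},\qquad b_j=\sum_{l\le j}w_l\,2^{(D-2)(j-l)} .$$

Put $\rho_j=b_j/2^{Dj}$. Let $j(d)$ be the least $j$ with $a_j\ge d$, or $J$ if there is none. We have $a_{j+1}=2^{D-1}a_j+w_{j+1}$ and $b_{j+1}=2^{D-2}b_j+w_{j+1}$. For a tapered profile, it follows that

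$$2a_j\le a_{j+1}\le2^Da_j,\qquad \tfrac14\rho_j\le\rho_{j+1}\le\tfrac34\rho_j.\tag{1}$$

To see how layers might cooperate, think of a good code of size $m$ as $O(m)$ square faces glued along their edges. Replacing each face by a surface code patch of width $S$ raises the distance to about $mS$. The patches cannot all be laid flat with bounded overlap, since that would violate the BPT bound.

However, a face only needs to be wide near its boundary. We keep a collar of each face in the bottom layer, where the collars cross one another like wires. The rest of the face climbs the stack as a tube whose mesh becomes coarser at each layer. The tube is closed by a flat cap in a layer that has room for one. In 2D, layer $l$ has room for about $w_l$ caps, which suggests $m\approx\sum_lw_l$.

## III. Codes in $D$-dimensional stacks

**Theorem 4 (Main).** Let $D\ge2$ and let $w$ be a tapered profile.

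1. Every stabilizer code with $k\ge1$ that fits the stack $w$ with constant $\kappa$ satisfies
$$d=O(a_J),\qquad k=O(n\rho_{j(d)}).$$
The implied constants depend only on $D$ and $\kappa$.
2. There are $\kappa_0,c>0$, depending only on $D$, with the following property. For every $1\le d\le c\,a_J$, some CSS code fits the stack $w$ with constant $\kappa_0$, has distance at least $d$, and has dimension at least $c\,n\rho_{j(d)}$.

Section III A develops the upper bound, and Sections III B to III D develop the construction. The proof is completed in Section III E.

**Discussion:**

1. The profile $(1,0,0,\dots)$ describes local codes. Claim 1 is then the bound of [1, 2], and Claim 2 gives the parameters already attained by surface codes and by [11–13].

2. By (1), $\rho_j\le(3/4)^j$ and $a_j\le2^{Dj}$. In any tapered stack, a code of constant rate therefore has bounded distance.

3. Claim 1 cannot be deduced from the numbers and lengths of the checks alone. In 2D, pack $\Theta(n/d^2)$ good codes of length $\Theta(d)$ into separate squares of side $O(\sqrt d)$, and fix the other qubits with single-qubit checks. This uses $O(n/d)$ checks of range $O(\sqrt d)$, which is the total that the standard stack allows. It achieves $k=\Theta(n/d)$, far above the bound $O(n\log d/d^2)$ for evenly spread checks.

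### A. Correctable regions

We adapt the BPT partition by giving each qubit its own interaction range. The additional cuts in blocks with many long checks follow an idea of Dai & Li [6].

**Lemma 5.** Let a code fit a tapered stack with constant $\kappa$. There is $c_1=c_1(D,\kappa)\ge1$ such that $d\ge c_1a_j$ implies $k=O(n\rho_j)$. If $j=J$, it implies $k=0$.

*Proof.* The *level* of a qubit $q$ is the highest layer acting on it, or $0$ if there is none. For a qubit of level $l$, put $r(q)=\kappa2^l$. Adjacent qubits satisfy
$$|q-q'|\le\min(r(q),r(q')).$$
A cube of side $2^l$ contains $O(w_l)$ qubits of level $l$.

Call a qubit *low* if its level is at most $j$, and let $H$ be the set of all other qubits. Tapering gives
$$|H|=O\Big(\sum_{l>j}nw_l2^{-Dl}\Big)=O(nw_j2^{-Dj})=O(n\rho_j).$$

Let $R=2^j$, and divide the grid into blocks by the *walls* $x_i\in R\mathbb Z-\frac12$. Covering by cubes of side 2^l, one level $l$ at a time, gives two estimates for each block:

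- It has $O(a_j)$ low qubits $q$ within $2r(q)$ of a given coordinate hyperplane.
- It has $O(b_j)$ low qubits $q$ within $2r(q)$ of each of two given perpendicular coordinate hyperplanes.

Let $\delta_i(q)$ be the distance from $q$ to the nearest wall perpendicular to direction $i$. Let $C_0$ consist of $H$ and all qubits with $\delta_i(q)\le2r(q)$ for at least two directions. The second estimate gives $|C_0|=O(n\rho_j)$. Let $B$ consist of the qubits outside $C_0$ with $\delta_i(q)\le r(q)$ for some $i$, and let $A_0$ be the rest.

*The set $B$ is correctable.* A qubit $q\in B$ has a unique such direction $i$. Every other direction has $\delta_{i'}(q)>2r(q)$, which forces $r(q)<R/4$. Assign $q$ to the nearest block facet perpendicular to direction $i$.

Suppose $q'\in B$ is adjacent to $q$, with $r(q)\le r(q')$. Then $q'$ is within $2r(q')<R/2$ of the same wall. Since $q'\notin C_0$, its direction is also $i$. No wall in another direction separates the two qubits, so they are assigned to the same facet. Each facet receives $O(a_j)$ qubits, which is less than $d$ when $c_1$ is large. Lemma 1(2) applies.

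*Most of $A_0$ is correctable.* Consider a block containing $g$ qubits of $H$. Scan its hyperplanes $x_1=t$, for integer $t$, in order. Whenever the running count of qubits of $H$ reaches $d/2$, declare the current hyperplane a *cut* and reset the count. There are at most $2g/d$ cuts, and each of the open slabs they leave has fewer than $d/2$ qubits of $H$.

Remove from $A_0$ the qubits $q$ of this block within $r(q)$ of a cut. There are $O(a_jg/d)=O(g)$ of them. Do this in every block, call the remainder $A$, and add the removed qubits to $C_0$ to form $C$. Then $|C|=O(n\rho_j)$.

All neighbours of a qubit in $A$ lie in its own slab. By Lemma 1(2), it suffices to show that the part $U$ of $A$ in one slab is correctable. Let $U_t=\{q\in U:q_1\le t\}$. Each qubit $q$ of $\partial U_t\cup(U_{t+1}\setminus U_t)$ lies in the slab and is of one of three kinds:

- a qubit of $H$;
- a low qubit within $2r(q)$ of a wall or cut bounding the slab;
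- a low qubit within $r(q)$ of the hyperplane $x_1=t$.

There are fewer than $d/2+O(a_j)\le d$ such qubits. Induction on $t$ with Lemma 1(3) shows that $U$ is correctable. Lemma 1(4) now gives $k\le|C|$.

If $j=J$, then $H$ is empty. The same induction applies with $U$ equal to the whole grid, because only the third kind occurs. Hence $k=0$. ∎

### B. Uneven subdivisions

Take a CSS *seed code* with distance $d_0$ and with weights and degrees at most $\Delta$. We write $x$, $q$ and $z$ for its $X$-checks, qubits and $Z$-checks.

Any two checks $x,z$ share an even number of qubits. Pair these qubits arbitrarily. For each pair $\{q,q'\}$, attach a unit square to the cycle $x,q,z,q'$ of the Tanner graph. This is the square complex $\Sigma$ of [10], and we give it the path metric. Every path $x,q,z$ lies in exactly one face.

A *refinement* $\Sigma'$ of *mesh* $\varepsilon$ subdivides the edges of $\Sigma$ into segments and its faces into polygons, compatibly, so that all cells have diameter at most $\varepsilon$. It need not be a regular grid. Two kinds of complex inherit cells from $\Sigma'$:

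- $T_q$ is the tree formed by $q$ and the edges $qz$.
- $K_x$ is formed from the edges $xq$ by attaching a separate copy of each face containing $x$, along its two sides through $x$.

Each $K_x$ is contractible. If $x$ acts on $q$, every edge $qz$ lies in exactly one face containing $x$. This defines an embedding $\iota_x:T_q\to K_x$.

Take all these complexes to be disjoint. The *refined code* has a qubit on each edge of each $K_x$, and on each vertex of each $T_q$. Its checks are the following.

- **(X)** A vertex $v$ of $K_x$ acts on its incident edges. It also acts on every vertex $t\in T_q$, for $q\in x$, with $\iota_x(t)=v$.
- **(Z1)** A polygon of $K_x$ acts on its boundary edges.
- **(Z2)** An edge $e$ of $T_q$ acts on its endpoints, and on $\iota_x(e)$ for each $x\ni q$.
- **(Z3)** A seed check $z$ acts on the copy of $z$ in $T_q$, for each $q\in z$.

A check (X) shares zero or two edges with a check (Z1). With a check (Z2) it shares either nothing, or $\iota_x(e)$ and one endpoint of $e$. It meets a check (Z3) only when $v$ is the corner $z$ of a face $x,q,z,q'$, and then they share one qubit in $T_q$ and one in $T_{q'}$. So the checks commute.

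For regular grids this is essentially the subdivided code of [9, 10]; see [16] for a general algebraic framework. We need a distance bound that depends only on the mesh.

**Lemma 6.** The refined code has the same dimension as the seed. Its distance is at least $(d_0/\gamma-1)/(4\varepsilon)$, where $\gamma\ge1$ depends only on $\Delta$.

*Proof.* For a set $Y$ of seed qubits, let $F(Y)$ apply $X$ to every vertex of every $T_q$ with $q\in Y$.

Consider an $X$-type operator that commutes with all checks. By (Z1), its restriction to $K_x$ is a cocycle. Since $K_x$ is contractible, we can remove this restriction by multiplying by checks (X) of $K_x$. We do so only where the restriction is nonzero. By (Z2), what remains is some $F(Y)$. By (Z3), $Y$ commutes with the seed's $Z$-checks. Conversely, every such $Y$ gives an operator $F(Y)$ commuting with all checks.

A product of checks (X) that acts on no edges must use all or none of the vertices of each $K_x$. Using all of them gives $F(\operatorname{supp}x)$. So $F(Y)$ is a stabilizer exactly when $Y$ is a seed stabilizer. Thus $F$ is a bijection on logical classes, and the dimensions agree.

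Say that an operator *reaches* $q$ if it acts on $T_q$ or on some $K_x$ with $x\ni q$. The $X$-type operator above reaches every $q\in Y$. If it is nontrivial, it therefore reaches at least $d_0$ seed qubits.

For a nontrivial $Z$-type logical operator, consider the set of $q$ for which its weight on $T_q$ is odd. This set has even overlap with each seed $X$-check, because $F(\operatorname{supp}x)$ is a stabilizer. It has odd overlap with some seed logical $Y$, because the operator anticommutes with some $F(Y)$. So this operator also reaches at least $d_0$ seed qubits.

Now split a nontrivial logical operator of either type into connected components under adjacency. Each component commutes with all checks, and at least one is nontrivial. Take a spanning tree of that component. Represent each of its qubits by any point in the image in $\Sigma$ of its own complex $K_x$ or $T_q$. Let $\lambda$ be the sum, over tree edges, of the distances between these points.

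A walk of length at most $2\lambda$ visits all the points, and so passes within distance $3$ of at least $d_0$ seed qubits. These seed qubits are covered by at most $1+2\lambda$ balls of radius $4$. A path across a square can be rerouted along its boundary while at most doubling in length. Hence each such ball contains at most $\gamma=\gamma(\Delta)$ vertices of $\Sigma$, and

$$d_0\le\gamma(1+2\lambda).\tag{2}$$

Finally, represent each qubit by a point of its own cell. Adjacent qubits are then within $2\varepsilon$, so $\lambda$ is at most $2\varepsilon$ times the weight of the operator. ∎

### C. Rings and caps

From here to the end of Section III D, implied constants depend only on $D$. Fix $j\le J$ and write

$$R=2^j,\qquad m=b_j,\qquad N_l=2^{j-l},\qquad u_l=w_lN_l^{D-1}\quad(0\le l\le j).$$

Then $a_j=\sum_lu_l$ and $m=\sum_lu_l/N_l$. Tapering says that $u_l$ is nonincreasing, so $m\le2u_0$. Let $h$ be the largest $l\le j$ with $u_l\ge m/4$. We will use only the layers up to $h$. Set

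$$s_l=\lceil u_l/m\rceil\quad(l\le h),\qquad S=\sum_{l\le h}s_l .$$

**Claim 7.** We have $\sum_{l\le h}u_l/N_l\ge m/2$ and $mS\ge2a_j/3$. For $l\le h$, we have $w_l\ge1$, $s_l\le N_l$ and $ms_l\le4u_l$.

*Proof.* The terms with $l>h$ contribute at most $(m/4)\sum_l1/N_l\le m/2$ to $m$. This proves the first inequality, which in turn gives $\sum_{l\le h}u_l\ge N_hm/2$. On the other hand,
$$\sum_{l>h}u_l\le(j-h)m/4\le N_hm/4.$$
Hence $mS\ge\sum_{l\le h}u_l\ge2a_j/3$. The remaining statements follow from $1/4\le u_l/m\le N_l$. ∎

Using Lemma 2, choose a seed of length $O(m)$ with dimension at least $m$ and $d_0\ge2\gamma m$. Its complex has $O(m)$ faces. By Claim 7, we can give each face a *cap level* in $\{0,\dots,h\}$ so that $O(u_l/N_l)=O(w_lN_l^{D-2})$ faces have cap level $l$.

We refine each face as follows. For $0\le t<S$, *ring $t$* is the boundary of the concentric square of side $1-t/S$. The first $s_0$ rings have level $0$, the next $s_1$ have level $1$, and so on. The face keeps the rings whose level is at most its cap level.

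Divide each side of a ring of level $l$ into $N_l$ equal segments. Join each vertex of ring $t+1$ radially to ring $t$. The join ends at a vertex because $N_{l+1}$ divides $N_l$. If the cap level is $l$, fill the innermost ring with an $N_l\times N_l$ square grid. This grid is the *cap*, and its vertices have level $l$. Every edge of $\Sigma$ is divided into $N_0$ equal segments and counted as part of ring $0$.

**Lemma 8.** The resulting refined code is LDPC, with dimension at least $b_j$ and distance $\Omega(a_j)$.

*Proof.* Every cell is incident to $O(1)$ others, so the code is LDPC. A ring of level $l$ has side at most $\sum_{l'\ge l}s_{l'}/S\le2N_l/S$. Ring edges and cap edges therefore have length at most $2/S$, and radial edges have length at most $1/S$. The mesh is $O(1/S)$. By Lemma 6 and Claim 7, the distance is $\Omega(mS)=\Omega(a_j)$. ∎

### D. Embedding in the stack

We route edges along axis-parallel lines and faces along axis-parallel planes, with coordinates taken from nearby vertices of the Tanner graph. Higher-dimensional layer codes use similar lines and planes [12, 13]. Here they must be evenly distributed at every scale.

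For this we use the Beck–Fiala theorem [17]: if every column of a real matrix $M$ has $\ell_1$-norm at most $t$, then $\|M\chi\|_\infty\le2t$ for some vector $\chi$ of signs.

Let $V$ be a finite set. A *family* $\mathcal F$ is a list of maps $\sigma:I\to V$ with a common domain $I\subseteq\{1,\dots,D\}$. Given points $P_v\in\mathbb R^D$, each map defines the *flat*
$$\{y\in\mathbb R^D:\ y_i=(P_{\sigma(i)})_i\text{ for all }i\in I\}.$$

**Lemma 9.** Take finitely many families, and suppose each $v\in V$ is a value of $O(1)$ maps in total. There are points $P_v\in[0,1]^D$ such that, for each family $\mathcal F$ and each $\theta>0$, every cube of side $\theta$ meets $O(1+|\mathcal F|\theta^{|I|})$ of its flats, counted with multiplicity.

*Proof.* We choose binary digits in rounds. Round $e$ fixes digit $e$ of the first coordinate of every point, then digit $e$ of the second coordinate, and so on. At each step, group the maps of each family according to the digits of their flats that are already fixed.

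To fix a digit of coordinate $i$, form a matrix with a column for each $v\in V$, and a row for each group whose domain contains $i$. An entry counts the maps in that group with $\sigma(i)=v$. The column sums are $O(1)$. By Beck–Fiala, we can choose the digits so that each such group, of size $g$, splits into parts of size at most $g/2+O(1)$.

The additive errors form a geometric series. After $e$ rounds, every group in $\mathcal F$ has size at most $|\mathcal F|2^{-e|I|}+O(1)$. This is the required bound for half-open dyadic cubes of side $2^{-e}$. Stop when $2^e$ exceeds the size of every family, so that the bound also holds for all smaller dyadic cubes. Any cube with $\theta\le1$ is covered by $O(1)$ dyadic cubes of comparable side, and the case $\theta>1$ is trivial. ∎

**Lemma 10.** The vertices of the refinement in Section III C admit a map $\eta$ into a cube of side $O(R)$ such that:

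1. each edge at a vertex of level $l$ has length $O(2^l)$ under $\eta$;
2. each cube of side $2^l$ receives $O(w_l)$ vertices of level $l$.

*Proof.* **Drawing the seed.** Give $X$-checks, qubits and $Z$-checks the types $0$, $1$ and $2$. For points $P_v\in[0,1]^D$ to be chosen below, put
$$p_v=R\big(P_v+2\,\mathrm{type}(v)(1,\dots,1)\big).$$
For neighbours in the Tanner graph, these points differ by between $R$ and $3R$ in every coordinate.

We define a map $\Gamma:\Sigma\to\mathbb R^D$. Let $\phi_i:[0,1]\to[0,1]$ equal $0$ up to $(i-1)/D$, equal $1$ from $i/D$ onwards, and be linear in between. On an edge from $v$ to a vertex $v'$ of higher type, set
$$\Gamma(\xi)_i=(1-\phi_i(\xi))\,(p_v)_i+\phi_i(\xi)\,(p_{v'})_i .$$
The image consists of $D$ axis-parallel segments, each of length $\Theta(R)$.

Give a face coordinates $(\xi,\zeta)\in[0,1]^2$, with $x$ at $(0,0)$ and $z$ at $(1,1)$. Let $\Gamma(\xi,\zeta)_i$ be the bilinear interpolation of the $i$th coordinates of its four corners, evaluated at $(\phi_i(\xi),\phi_i(\zeta))$. This agrees with the map on edges.

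Divide the face into $D^2$ equal square tiles. On tile $(i,i')$ with $i\ne i'$, coordinate $i$ is affine in $\xi$ and coordinate $i'$ is affine in $\zeta$. Both slopes have size $\Theta(R)$. Every other coordinate is constant and equals that of a corner.

On a diagonal tile $(i,i)$ only coordinate $i$ varies, so we modify the map there, keeping its boundary values. Send the centre of the tile to the image of one of its corners, displaced by $R$ in direction $i+1$ (cyclically). Extend affinely over the four resulting triangles. Each image triangle has base $\Theta(R)$, height $R$ and diameter $O(R)$.

Every edge and face now consists of $O(1)$ pieces, on each of which $\Gamma$ is affine and stretches all distances by $\Theta(R)$. Each piece maps into an axis-parallel line or plane whose fixed coordinates are those of its endpoints or corners.

Form one family from the edge segments in each direction. Form another family from the planes for each tile position and each cap level. Since $\Sigma$ has bounded degree, Lemma 9 applies, and we use it to choose the $P_v$. The type offsets translate a flat by one of at most $3^D$ vectors, which changes the bounds by a constant factor. Hence a cube of side $\theta R$ meets

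$$O(1+m\theta^{D-1})\ \text{edge segments},\tag{3}$$

and it meets

$$O\big(1+w_l(N_l\theta)^{D-2}\big)\ \text{faces of cap level }l.\tag{4}$$

**Shifting the rings.** Let $\Lambda=\{y\in\mathbb Z^D:\sum_iy_i=0\}$. Deleting any one coordinate is a bijection from $\Lambda$ to $\mathbb Z^{D-1}$. By snaking through a box in $\mathbb Z^{D-1}$, we obtain a path of $s_l$ distinct points of $\Lambda$. It starts at $0$, takes steps of length $1$, and has diameter $O(s_l^{1/(D-1)})$.

Scale this path by $2^l$ and translate it to start where the path for level $l-1$ ended. The path for level $0$ starts at the origin. This gives a shift $\tau_t$ for each ring $t$, with $\tau_0=0$. All shifts have size at most
$$\sum_{l\le h}2^ls_l\le\frac{4R}{m}\sum_{l\le h}\frac{u_l}{N_l}\le4R .$$

For a vertex on ring $t$, let $\omega$ be its radial projection to the boundary of the face, and map the vertex to $\Gamma(\omega)+\tau_t$. For a vertex of a cap bounded by ring $t$, rescale the cap to the whole face to obtain $\omega$, and use the same formula. The two rules agree on the boundary of the cap. Different faces agree on ring $0$. This defines $\eta$.

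Ring edges and cap edges of level $l$ have image length $O(R/N_l)=O(2^l)$. A radial edge has image length $|\tau_{t+1}-\tau_t|=O(2^l)$. This proves part 1.

**Counting.** Fix a cube $Q$ of side $2^l$, with $l\le h$. If an edge segment meets $Q$ after a shift of level $l$, then the unshifted segment meets a fixed cube of side $O(2^ls_l^{1/(D-1)})$. By (3) and Claim 7, the number of such segments is
$$O(1+ms_l/N_l^{D-1})=O(w_l).$$

The shifts of level $l$ remain at least $2^l$ apart when the coordinate along the segment is deleted. So each segment meets $Q$ for only $O(1)$ shifts. For each shift it contributes $O(1)$ ring vertices, because these are spaced $\Theta(2^l)$ apart and the edge lies in $O(1)$ faces.

All caps of level $l$ use the same shift. By (4) with $\theta=1/N_l$, only $O(w_l)$ of them meet $Q$, and each contributes $O(1)$ vertices. This proves part 2. ∎

### E. Proof of Theorem 4

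**Claim 1.** Since $k\ge1$, Lemma 5 gives $d<c_1a_J$. Put $e=\lceil\log_2c_1\rceil+1$. If $j(d)<e$, then $\rho_{j(d)}=\Omega(1)$ and the bound on $k$ is trivial. Otherwise let $j=j(d)-e$. By (1), $c_1a_j\le a_{j(d)-1}<d$. Lemma 5 and (1) give $k=O(n\rho_j)=O(n\rho_{j(d)})$.

**Claim 2.** Take the code of Lemma 8. Each of its qubits and checks belongs to a cell of $\Sigma'$. Anchor it at a vertex of that cell, and give it the level of that vertex. Each vertex anchors $O(1)$ objects. Put the checks of level $l$ in layer $l$.

The anchor of a check is joined to the anchors of its qubits by paths of $O(1)$ edges, and the level changes by at most one along an edge. By Lemma 10, these anchors lie within $O(2^l)$ of one another when the check has level $l$.

We next place the qubits at distinct grid points. Put each qubit of level $0$ at an integer point nearest to the image of its anchor. For $l\ge1$, a dyadic cube of side $2^l$ contains the anchors of $O(w_l)=O(2^{(D-1)l})$ qubits of level $l$. Spread them evenly over the $2^{(D-1)l}$ integer points of that cube whose first coordinate is congruent to $2^{l-1}$ modulo $2^l$.

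Different levels $l\ge1$ use disjoint sets of points, so each point receives $O(1)$ qubits in total. Dilating the grid by a constant factor separates them. Fix every unused site with a single-qubit check in layer $0$.

A qubit of level $l$ moved by $O(2^l)$ before the dilation. Lemmas 8 and 10 therefore give all three conditions of Definition 3, with a constant $\kappa_0(D)$. We have built a block of side $2^{j+e_1}$ with dimension at least $b_j$ and distance at least $2^{-e_2}a_j$, for nonnegative integers $e_1,e_2$ depending only on $D$.

Given $d$, take $j=j(d)+e_2$. By (1), the block has distance at least $d$. If $1\le d\le2^{-D(e_1+e_2)}a_J$, then (1) also gives $j+e_1\le J$. Tiling the grid with copies of the block gives dimension at least $2^{-De_1}n\rho_j=\Omega(n\rho_{j(d)})$. ∎

## IV. Application of the main theorem to power-law stacks

Let $w_l=\lceil2^{\beta l}\rceil$ with $0\le\beta\le D-1$. This profile is tapered, and $\beta=0$ is the standard stack. Fix $\kappa\ge\kappa_0$, and let $k^*(d)$ be the largest dimension of a code that fits this stack with distance at least $d$. Constants may now depend on $\beta$.

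### A. Exact tradeoffs

**Corollary 11.** The largest distance is $\Theta(L^{D-1})$ for $\beta<D-1$, and $\Theta(L^{D-1}\log L)$ for $\beta=D-1$. For $2\le d\le c\,a_J$,

$$\frac{k^*(d)}{n}=\begin{cases}\Theta\big(d^{-2/(D-1)}\big),&\beta<D-2,\\[2pt] \Theta\big(d^{-2/(D-1)}\log d\big),&\beta=D-2,\\[2pt] \Theta\big(d^{-(D-\beta)/(D-1)}\big),&D-2<\beta<D-1,\\[2pt] \Theta\big((d/\log d)^{-1/(D-1)}\big),&\beta=D-1.\end{cases}$$

*Proof.* Write $R=2^j$. Then $a_j=\Theta(R^{D-1})$, with an extra factor $j+1$ when $\beta=D-1$. Similarly, $b_j=\Theta(R^{\max(\beta,D-2)})$, with an extra factor $j+1$ when $\beta=D-2$. Apply Theorem 4, noting that $\rho_j$ is decreasing. ∎

The standard 2D stack thus has $k^*(d)=\Theta(n\log d/d^2)$. This excludes the families listed as still possible in [6], when they fill an evenly spread stack: fiber bundle codes, codes from high-dimensional expanders with $k,d=\widetilde\Theta(\sqrt n)$, and constant-rate hyperbolic codes. For $D\ge3$, the standard stack has the same optimal parameters as a local architecture.

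### B. Layers in isolation

We return to Question 1. Call a code *uncoupled* if it is a product of codes on disjoint sets of qubits, each having all its checks in a single layer.

**Corollary 12.** Let $D=2$ and $d\ge2$. An uncoupled code that fits the power-law stack has

$$k=\begin{cases}O(n/d^2),&0\le\beta<2/3,\\ O(n\log d/d^2),&\beta=2/3,\\ O(n\,d^{1-2/\beta}),&2/3<\beta\le1.\end{cases}$$

For $d\le c\,a_J$, it therefore falls short of $k^*(d)$ by a factor $\Omega(\log d)$ when $\beta=0$, and by a positive power of $d$ for every $0<\beta<1$.

*Proof.* Since $d\ge2$, every qubit of the factor in layer $l$ is acted on by a check. Group these qubits by squares of side $2^l$. We obtain a local code on $n/4^l$ sites with $O(w_l)$ qubits each, whose distance counted in sites is $\Omega(d/w_l)$. The BPT bound [2], with each site contributing $O(w_l)$ qubits, limits its dimension to
$$O\big(nw_l4^{-l}\min(1,w_l^2/d^2)\big).$$
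Summing over $l$ gives the three cases. The comparison follows from Corollary 11, since $\beta-2>\max(-2,\,1-2/\beta)$ for $0<\beta<1$. ∎

### C. Where the distance is stored

The upper layers increase the dimension. When $\beta<D-1$, the bottom layer alone accounts for the distance.

**Corollary 13.** Let $\beta<D-1$, and let $d\le c\,a_J$ exceed a suitable constant. In the codes constructed for Theorem 4, every nontrivial logical operator acts on $\Omega(d)$ qubits that are touched only by checks in layer $0$. In particular, one can correct the simultaneous erasure of all qubits touched by the upper layers.

*Proof.* It suffices to treat an operator of one Pauli type in one block. We have $s_0\ge R^{D-1}/b_j\to\infty$, so we may assume $s_0\ge4$. Put $t_0=\lfloor s_0/2\rfloor$. Call a qubit *inner* if its cell lies on or inside ring $t_0$ of a face, and *outer* otherwise. Only checks in layer $0$ act on outer qubits.

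Contract each face radially, sending ring $t$ to the square of side $\max(0,1-t/t_0)$. Represent each qubit by a point in the image of its cell. Since $s_0\le N_0$, adjacent qubits are now within $O(1/s_0)$. Adjacent inner qubits are represented by the same point, the centre of their face.

If the operator acts on $g$ outer qubits, the spanning tree in the proof of Lemma 6 has $O(g)$ edges of nonzero length. So $\lambda=O(g/s_0)$. Inequality (2) gives $\lambda\ge m/2$. Hence $g=\Omega(ms_0)=\Omega(R^{D-1})=\Omega(d)$. ∎

## V. Conclusions

We asked whether the layers of a stacked architecture can cooperate, and found that they can. For evenly spread, tapered stacks, the two sums $a_j$ and $b_j$ determine the optimal distance and dimension up to constant factors. In the plane, the standard stack exceeds the BPT tradeoff by exactly a logarithm. Power-law stacks with $0<\beta<2/3$ exceed it by a power of the distance, although their layers used separately gain only a constant factor.

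We have not optimized the constants, and we have not studied decoding or thresholds. The optimal parameters of general profiles that are not tapered also remain open. An example is a device with local checks, one long-range layer and nothing in between, where our tubes have no intermediate layers to climb.
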